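# Permutations in State-Assisted Classical Communication: Exact Strong Converse Exponent and Second-Order Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender and a receiver share one copy of a possibly mixed state per use of a quantum channel, all systems being finite-dimensional. The sender encodes by local operations followed by a permutation, and the number of distinct permutations in the codebook may be limited. The capacity of this model is known. For every state, channel and permutation budget, we determine the exact strong converse exponent at all rates and the exact second-order coding rate at all error probabilities in $(0,1)$. Both formulas are single-letter. The exponent is the Legendre transform of a two-parameter information built from three nested Schatten norms. We also prove a random coding bound on the error exponent, which is exact near capacity when the relevant information variances are positive. Finally, we exhibit erasure channels and shared states for which permutations strictly improve the error exponent near capacity although they do not change the capacity.

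## I. Introduction

The capacity of a channel says which rates are achievable in the limit of many uses, but not how this limit is approached. That is described by the error exponent below capacity, the second-order rate at capacity, and the strong converse exponent above it. For memoryless classical-quantum channels, Mosonyi and Ogawa [1] found the strong converse exponent and Tomamichel and Tan [2] the second-order rate. Li and Yang [3] and Renes [4] matched Dalai's sphere-packing bound [5] at high rates.

Shared entanglement raises the same questions again. With unlimited entanglement, the capacity [6] and the strong converse exponent [7] are known, and the second-order rate is treated in [8], [9]. In those results the parties choose their shared state freely.

A prescribed state is harder to exploit. Wang and Hayashi [10] considered one copy of a state $\rho$ per use of a channel $\mathcal N$, with *semi-global* encoders: local operations followed by a permutation. For pure $\rho$ they proved that the capacity is a single-letter quantity $I_\rho(\mathcal N)$ and obeys the strong converse. Wang [11] recently extended this theorem to mixed states. That work also gives the capacity $C(r)$ when the number of permutations grows at exponential rate at most $r$, with an exponential strong converse. To our knowledge these are the strongest results on the model.

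Here we go beyond the capacity, for every finite-dimensional pair $(\rho,\mathcal N)$ and every budget $r$, including unrestricted permutations.

- Theorem 8 gives the exact strong converse exponent at every rate.
- Theorem 9 gives the exact coefficient of $\sqrt n$ in the logarithm of the largest code size.
- Theorem 10 gives a positive lower bound on the error exponent at every rate below $C(r)$. It is exact under an explicit high-rate condition, which holds near capacity if certain variances are positive.

Several ideas are borrowed. Universal permutation-invariant states were used for channel coding by Hayashi [12]. Additivity via stationarity equations follows Hayashi and Tomamichel [13] and Burri [14]. Nested sandwiches occur in the conditional entropies of [15]. The role of tangent directions in second-order problems with two rate constraints was found by Scarlett and Tan [16].

*Notation.* Logarithms are natural, and logarithms and inverses of operators are taken on their supports. We write $H$ for entropy, $D$ for relative entropy, and $\|\cdot\|_p$ for the Schatten norm, with $1/0=\infty$. The Petz and sandwiched divergences are
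$$D_\alpha(W\|\eta)=\tfrac1{\alpha-1}\log\operatorname{Tr}W^\alpha\eta^{1-\alpha},\qquad \widetilde D_\alpha(W\|\eta)=\tfrac\alpha{\alpha-1}\log\big\|\eta^{\frac{1-\alpha}{2\alpha}}W\eta^{\frac{1-\alpha}{2\alpha}}\big\|_\alpha,$$
with $D_1=D$. A *test* is an operator $0\le T\le 1$, and $\{X\le x\}$ is a spectral projector. The standard normal distribution function is $\Phi$.

*Outline.* Section II defines the information quantities and Section III the coding task. Section IV states and proves the main results. Section V treats erasure channels, and Section VI lists open problems. Auxiliary proofs are in the appendices.

## II. Information of a state–channel pair

Fix $\rho_{E_AE_B}$ and $\mathcal N_{A\to B}$, and write $E=E_B$. The outputs of one channel use, called *letters*, form the compact set
$$\mathcal W=\{(\mathcal N\circ\mathcal E\otimes\mathrm{id}_E)(\rho):\ \mathcal E_{E_A\to A}\text{ a channel}\}.$$
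We restrict $B$ and $E$ to the supports of $\mathcal N(1)$ and $\rho_E$. Then the letter $W_0=\mathcal N(1/d_A)\otimes\rho_E$ is positive definite. Put $d=d_Bd_E$.

An *ensemble* is a Borel probability measure $P$ on $\mathcal W$. Ensembles form a compact set under weak convergence. A *word* is a product $\mathbf W=W_1\otimes\cdots\otimes W_n$ of letters, and its *type* is the empirical ensemble of its letters.

Given $P$, let $\eta_1=\int W\,dP$ and $\eta_2=(\operatorname{Tr}_E\eta_1)\otimes\rho_E$, and define
$$I_j(P)=\int D(W\|\eta_j)\,dP=H(\eta_j)-\int H(W)\,dP,\qquad j=1,2. \tag{1}$$
These are the quantities $I(X{:}BE)$ and $I(XE{:}B)$ of [10], so $I_\rho(\mathcal N)=\max_PI_2(P)$. They are continuous and concave, and $0\le I_1\le I_2\le\log d$.

For $r\ge0$ set $r_1=r$ and $r_2=0$. By the minimax theorem, the capacity formula of [11] has two forms:
$$C(r)=\max_P\min_j\{I_j(P)+r_j\}=\min_{\lambda\in[0,1]}\max_P\{\lambda(I_1(P)+r)+(1-\lambda)I_2(P)\}. \tag{2}$$
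Let $\mathcal P^\star$ be the set of maximizers in the first form and $\mathcal L^\star$ the set of minimizers in the second.

We also need the $2\times2$ covariance matrix
$$V_{jk}(P)=\int\Big(\operatorname{Tr}\big[W(\log W-\log\eta_j)(\log W-\log\eta_k)\big]-D(W\|\eta_j)D(W\|\eta_k)\Big)dP. \tag{3}$$
Let $\mathcal F_1$ be the set of all states on $BE$ and $\mathcal F_2$ the set of product states $\sigma_B\otimes\tau_E$. For $\alpha\in[\frac12,1]$ define
$$I_{j,\alpha}(P)=\inf_{\eta\in\mathcal F_j}\int D_\alpha(W\|\eta)\,dP. \tag{4}$$
This is nondecreasing in $\alpha$, and $I_{j,1}=I_j$. Appendix A proves the following.

**Proposition 1.** *The matrix $V(P)$ is real, positive semidefinite and continuous in $P$. The function $I_{j,\alpha}(P)$ is jointly continuous in $(\alpha,P)$, and positive definite $\eta$ suffice in (4).*

For nonzero $X\ge0$, $Y>0$ and $t\in[0,1]$, put $\ell_t(X,Y)=\log\|Y^{-1/2}XY^{-1/2}\|_{1/t}$. Let $\triangle=\{(a,b):a,b\ge0,\ a+b\le1\}$, and always write $c=1-a-b$.

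**Definition 2 (Nested information).** For $(a,b)\in\triangle$,
$$F(a,b)=\inf_{Z,S}\ \max_{W\in\mathcal W}f_W(Z,S),\qquad f_W(Z,S)=\ell_c(W,Z)+\ell_a(Z,S)+\ell_b(S,1). \tag{5}$$
Here $Z>0$ is any operator on $BE$, while $S=S_B\otimes S_E$ with $S_B,S_E>0$.

Since $|\ell_t-\ell_{t'}|\le|t-t'|\log d$, the function $F$ is continuous. Hölder's inequality gives $\ell_{t+t'}(X,Y')\le\ell_t(X,Y)+\ell_{t'}(Y,Y')$. So we may take $S=1$ when $b=0$, and $Z=S$ when $a=0$. For $0<t<1$ this yields
$$F(t,0)=t\inf_{0<\eta\in\mathcal F_1}\max_W\widetilde D_{\frac1{1-t}}(W\|\eta),\qquad F(0,t)=t\inf_{0<\eta\in\mathcal F_2}\max_W\widetilde D_{\frac1{1-t}}(W\|\eta). \tag{6}$$

The central property of $F$ is that operators correlated across channel uses do not lower it. The proof is in Appendix B.

**Proposition 3 (Additivity).** *Let $a,b,c>0$. For all $n$ and all positive definite $Z$ on $B^nE^n$ and $S=S_{B^n}\otimes S_{E^n}$, some word $\mathbf W$ satisfies $f_{\mathbf W}(Z,S)\ge nF(a,b)$.*

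Finally, define
$$\mathsf E_{\rm sc}(R,r)=\max_{(a,b)\in\triangle}\{a(R-r)+bR-F(a,b)\}. \tag{7}$$

**Proposition 4.** *If $R>C(r)$, then $\mathsf E_{\rm sc}(R,r)>0$.*

This is shown in Appendix C.

## III. Classical communication with a permutation budget

*Codes.* Let $U_\pi$ permute the systems $B^n$ and leave $E^n$ alone. Since $\mathcal N^{\otimes n}$ commutes with permutations, a semi-global encoder for message $m$ gives the receiver a state $U_{\pi_m}\mathbf W_mU_{\pi_m}^\dagger$, where $\mathbf W_m$ is a word. An $(n,M,K)$-code consists of $M$ such states, using at most $K$ distinct permutations, and decoding operators $\Lambda_m\ge0$ with $\sum_m\Lambda_m\le1$. Success and error probabilities are averaged over equiprobable messages.

Under budget $r$ we take $K=\lceil e^{nr}\rceil$. Let $\mathrm{Suc}_n(R,r)$ be the largest success probability with $M=\lceil e^{nR}\rceil$. Let $M_n^*(\varepsilon,r)$ be the largest $M$ for which error at most $\varepsilon$ is possible.

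The budget $r=0$ is product encoding. The unrestricted model of [10] corresponds to $r\ge R$ in $\mathrm{Suc}_n$. In $M_n^*$ it corresponds, for large $n$, to any $r>\log d$, because every code has $M\le d^n/(1-\varepsilon)$.

*Symmetry.* Let $\mathcal G_1$ be the group permuting the pairs $BE$, and $\mathcal G_2\supseteq\mathcal G_1$ the group permuting $B^n$ and $E^n$ independently. Let $\mathcal Q_j$ be the set of nonzero isotypic projectors of $\mathcal G_j$, and let $\mathbb T_j(X)$ be the average of $gXg^\dagger$ over $\mathcal G_j$.

Each $Q_2\in\mathcal Q_2$ commutes with $\mathcal G_1$, hence with each $Q_1\in\mathcal Q_1$. By Schur–Weyl duality, $\kappa=(n+1)^{3d^2}$ bounds $|\mathcal Q_1||\mathcal Q_2|$ and every multiplicity. Define
$$\Omega_j=\sum_{Q\in\mathcal Q_j}\frac{Q}{\operatorname{Tr}Q}.$$
Then $\operatorname{Tr}\Omega_j\le\kappa$. Also $\Omega_2=\Omega_B\otimes\Omega_E$, where the factors are the analogues of $\Omega_1$ on $B^n$ and $E^n$.

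By Schur's lemma, a twirled operator acts only on the multiplicity spaces. Bounding it there by its trace gives, for $X\ge0$,
$$\mathbb T_j(X)\le\kappa\sum_{Q\in\mathcal Q_j}\frac{\operatorname{Tr}QX}{\operatorname{Tr}Q}\,Q\le\kappa(\operatorname{Tr}X)\,\Omega_j. \tag{8}$$
For $\eta\in\mathcal F_j$, the state $\eta^{\otimes n}$ is $\mathcal G_j$-invariant. So it commutes with $\Omega_j$ and is at most $\kappa\Omega_j$.

Given $M$ and $K$, put
$$N_1=M/K,\qquad N_2=M,\qquad\Gamma=N_1\Omega_1+N_2\Omega_2 .$$

*Random codes.* Fix a word $\mathbf W$ and split the messages into at most $K$ classes of size at most $\lceil M/K\rceil$. Draw, independently and uniformly, a permutation $\pi$ for each class and an element $h_m\in\mathcal G_1$ for each message. Message $m$ is received as $g_m\mathbf Wg_m^\dagger$, where $g_m=U_\pi h_m$.

For $m'\ne m$, the element $g_m^\dagger g_{m'}$ is uniform on $\mathcal G_1$ if the two messages share a class, and uniform on $\mathcal G_2$ otherwise. Each message has at most $N_j$ competitors of kind $j$, and none of the first kind if $K\ge M$.

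*Reduction to a test.* Conversely, every code contains a good test.

**Lemma 5.** *If an $(n,M,K)$-code with $n\ge2$ has error at most $\varepsilon$, then some word $\mathbf W$ and test $T$ satisfy $\operatorname{Tr}\mathbf W(1-T)\le\frac{n}{n-1}\varepsilon$ and $\operatorname{Tr}T\Gamma\le2\kappa n$.*

*Proof.* Put $T_m=U_{\pi_m}^\dagger\Lambda_mU_{\pi_m}$. The $T_m$ sharing a permutation sum to at most $1$, so $\sum_m\operatorname{Tr}T_m\Omega_1\le K\kappa$. Invariance of $\Omega_2$ gives $\sum_m\operatorname{Tr}T_m\Omega_2\le\kappa$. Thus $\operatorname{Tr}T_m\Gamma$ has average at most $2\kappa$, and it is at most $2\kappa n$ for at least a fraction $1-1/n$ of the messages. Among these, take one with the smallest error. ∎

## IV. The asymptotic formulas

We start above capacity. The converse holds at every blocklength, with no prefactor.

**Lemma 6 (Strong converse).** *For all $(a,b)\in\triangle$, every $(n,M,K)$-code has success probability at most $K^aM^{-a-b}e^{nF(a,b)}$.*

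**Lemma 7 (Achievability).** *For all $R,r\ge0$, $\ \limsup_n-\frac1n\log\mathrm{Suc}_n(R,r)\le\mathsf E_{\rm sc}(R,r)$.*

Together they give the first main result.

**Theorem 8 (Strong converse exponent).** *For every pair $(\rho,\mathcal N)$ and all $R,r\ge0$,*
$$\lim_{n\to\infty}-\frac1n\log\mathrm{Suc}_n(R,r)=\max_{(a,b)\in\triangle}\{a(R-r)+bR-F(a,b)\}.$$

At capacity, let $G^P$ be a centered Gaussian vector with covariance $V(P)$, and define
$$\Theta(\varepsilon,r)=\sup\Big\{\min_{\lambda\in\mathcal L^\star}[\lambda t_1+(1-\lambda)t_2]\ :\ P\in\mathcal P^\star,\ t\in\mathbb R^2,\ \Pr[G_1^P\ge t_1,\,G_2^P\ge t_2]>1-\varepsilon\Big\}.$$
This is finite because $V$ is bounded.

**Theorem 9 (Second-order rate).** *For every pair $(\rho,\mathcal N)$, every $r\ge0$ and every $\varepsilon\in(0,1)$,*
$$\log M_n^*(\varepsilon,r)=nC(r)+\sqrt n\,\Theta(\varepsilon,r)+o(\sqrt n).$$

Below capacity, let $\mathcal J=\{1,2\}$ if $r<R$ and $\mathcal J=\{2\}$ if $r\ge R$. Define
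$$\mathsf E_j(u,P)=\max_{0\le s\le1}s\big(I_{j,\frac1{1+s}}(P)-u\big),\qquad \mathsf E_{\rm rc}(R,r)=\max_P\min_{j\in\mathcal J}\mathsf E_j(R-r_j,P). \tag{9}$$
Call $R$ *supercritical* if, for every $P$, the minimum in (9) is attained by some $j$ for which $s=1$ is not a maximizer in $\mathsf E_j(R-r_j,P)$.

**Theorem 10 (Error exponent).** *Let $0<R<C(r)$.*

1. *We have $\liminf_n-\frac1n\log(1-\mathrm{Suc}_n(R,r))\ge\mathsf E_{\rm rc}(R,r)>0$.*
2. *If $R$ is supercritical, the limit exists and equals $\mathsf E_{\rm rc}(R,r)$.*
3. *Suppose $V_{jj}(P)>0$ whenever $P\in\mathcal P^\star$ and $I_j(P)+r_j=C(r)$. Then all $R$ sufficiently close to $C(r)$ are supercritical.*

For the model of [10] the formulas simplify.

**Corollary 11.** *With unrestricted permutations, the strong converse exponent is*
$$\sup_{\alpha>1}\frac{\alpha-1}\alpha\Big(R-\inf_{\sigma,\tau>0}\max_{W\in\mathcal W}\widetilde D_\alpha(W\|\sigma_B\otimes\tau_E)\Big),$$
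*where $\sigma,\tau$ range over states. For $\varepsilon\in(0,1)$,*
$$\log M_n^*=nI_\rho(\mathcal N)+\sqrt n\max_{P:\,I_2(P)=I_\rho(\mathcal N)}\Big[\sqrt{V_{22}(P)}\,\Phi^{-1}(\varepsilon)\Big]+o(\sqrt n).$$
*For $\max_PI_{2,1/2}(P)<R<I_\rho(\mathcal N)$, the error exponent is $\max_{1/2\le\alpha\le1}\frac{1-\alpha}\alpha\big(\max_PI_{2,\alpha}(P)-R\big)$.*

*Proof.* Let $r\to\infty$ in Theorem 8, and use (6) and the continuity of $F$. In Theorem 9, $r>\log d$ gives $\mathcal L^\star=\{0\}$. In Theorem 10, the value at $s=1$ is negative in the stated range, so $s=1$ is not a maximizer. ∎

### A. Achievability above capacity

We prove Lemma 7. An $(n,L,K,p)$-*grid code* has $K$ permutations (repetitions allowed), $L$ words, and one message for each pair. Every message must be decoded correctly with probability at least $p>0$. Tensor products of grid codes are grid codes: the lengths add, and $L,K,p$ multiply.

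*Step 1: one grid code for each $(a,b)$.* Let $a,b,c>0$ and $\beta=4\kappa+n\log d$. We construct a grid code with
$$pL^{a+b}K^b\ge e^{nF(a,b)}/(\beta^3\kappa^2). \tag{10}$$

Apply Proposition 3 to $Z=\Omega_1^a\Omega_2^b$ and $S=\Omega_2^b$. Here $\ell_a(Z,S)+\ell_b(S,1)\le\log\kappa$, so some word satisfies
$$\|\mathbf W^{1/2}Z^{-1}\mathbf W^{1/2}\|_{1/c}\ge e^{nF(a,b)}/\kappa.$$
Expand $Z^{-1}$ in the at most $\kappa$ projectors $Q_1Q_2$ and use the triangle inequality. For one of them, $\Pi=Q_1Q_2$ with $D_j=\operatorname{Tr}Q_j$, we get
$$D_1^aD_2^b\,\|\Pi\mathbf W\Pi\|_{1/c}\ge e^{nF(a,b)}/\kappa^2. \tag{11}$$

Let $w_1\ge w_2\ge\cdots$ be the nonzero eigenvalues of $\Pi\mathbf W\Pi$, and choose $t$ maximizing $t^cw_t$. Let $J\le\Pi$ project onto the first $t$ eigenvectors. Since $w_i^{1/c}\le(t^cw_t)^{1/c}/i$ and $\sum_{i\le d^n}1/i\le\beta$,
$$t^{-a-b}\operatorname{Tr}J\mathbf W\ge t^cw_t\ge\|\Pi\mathbf W\Pi\|_{1/c}/\beta. \tag{12}$$

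Set $L=\lceil D_1/t\rceil$ and $K=\lceil D_2/D_1\rceil$. Because $t\le\operatorname{Tr}\Pi\le\min\{D_1,D_2\}$, inequality (8) gives $L\,\mathbb T_1(J)\le2\kappa$ and $K\,\mathbb T_2(\Pi)\le2\kappa$.

The matrix Chernoff bound [17, Theorem 5.1.1] states that independent random tests $X_i$ in dimension $d^n$ obey
$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|_\infty+n\log d.$$
We apply it twice. As $\Pi$ is $\mathcal G_1$-invariant, the $\mathcal G_1$-conjugates of $J$ stay below $\Pi$, and the average of $U_\pi\Pi U_\pi^\dagger$ is $\mathbb T_2(\Pi)$. Hence there are $h_1,\dots,h_L\in\mathcal G_1$ and $\pi_1,\dots,\pi_K$ with
$$\sum_lh_lJh_l^\dagger\le\beta\,\Pi,\qquad\sum_kU_{\pi_k}\Pi U_{\pi_k}^\dagger\le\beta .$$

Take the words $h_l\mathbf Wh_l^\dagger$ and the decoding operators $\beta^{-2}U_{\pi_k}h_lJh_l^\dagger U_{\pi_k}^\dagger$. This is a grid code with $p=\beta^{-2}\operatorname{Tr}J\mathbf W$. Now (11) and (12) give (10).

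*Step 2: time sharing.* Let $\mathcal C$ be the convex hull of the points $(u,v,x)=\frac1n(\log L,\log K,-\log p)$ of all grid codes. By tensor products, padded with fixed letters, each point of $\mathcal C$ is the limit of a sequence of grid codes, one for each length $n$.

From such a code keep $K'=\min\{K,\lceil e^{nr}\rceil\}$ permutations. Then delete messages, or add messages that reuse an encoder and are never decoded, until there are $M=\lceil e^{nR}\rceil$. The success probability is at least $p\min\{1,LK'/M\}$. So the limit superior in Lemma 7 is at most
$$\inf_{\mathcal C}\big[x+\max\{0,\,R-r-u,\,R-u-v\}\big]=\inf_{\mathcal C}\max_{\triangle}\big[x+a(R-r-u)+b(R-u-v)\big].$$
By Sion's minimax theorem this equals $\max_\triangle\{a(R-r)+bR-\psi(a,b)\}$, where
$$\psi(a,b)=\sup_{\mathcal C}\{(a+b)u+bv-x\}.$$

By (10), $\psi\ge F$ in the interior of $\triangle$. The function $\psi$ is convex, and it is finite by Lemma 6. Approach a boundary point along a segment from the interior. Convexity of $\psi$ and continuity of $F$ then give $\psi\ge F$ at that point too. ∎

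### B. Strong converse

We prove Lemma 6. By continuity, assume $a,b,c>0$, and put $s=a+b$. Fix $Z,S$ as in (5), and let $Z_\pi=U_\pi Z^{\otimes n}U_\pi^\dagger$ and $\mathbf S=S^{\otimes n}$. For each permutation used, let $\Lambda_\pi=\sum_{m:\pi_m=\pi}\Lambda_m$.

Recall that $\sum_i\operatorname{Tr}X_i^q\le\operatorname{Tr}(\sum_iX_i)^q$ for $X_i\ge0$ and $q\ge1$. By Hölder's inequality, the power mean inequality and this fact, the success probability is at most $e^{n\max_W\ell_c(W,Z)}$ times
$$\frac1M\sum_m\|Z_{\pi_m}^{1/2}\Lambda_mZ_{\pi_m}^{1/2}\|_{1/s}\le M^{-s}\Big(\sum_\pi\|Z_\pi^{1/2}\Lambda_\pi Z_\pi^{1/2}\|_{1/s}^{1/s}\Big)^s.$$
Since $\mathbf S$ commutes with $U_\pi$, Hölder's inequality also gives
$$\|Z_\pi^{1/2}\Lambda_\pi Z_\pi^{1/2}\|_{1/s}\le e^{n\ell_a(Z,S)}y_\pi,\qquad y_\pi=\|\mathbf S^{1/2}\Lambda_\pi\mathbf S^{1/2}\|_{1/b}.$$
Finally,
$$\Big(\sum_\pi y_\pi^{1/s}\Big)^s\le K^a\Big(\sum_\pi y_\pi^{1/b}\Big)^b\le K^a\|\mathbf S\|_{1/b}=K^ae^{n\ell_b(S,1)}.$$
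Combine the three bounds and take the infimum over $Z,S$. ∎

### C. Second-order rate

Let $\mathbf W=\sum_{w>0}wJ_w$ be the spectral decomposition of a word. Draw $(w,Q_1,Q_2)$ with probability $w\operatorname{Tr}J_wQ_1Q_2$, and put
$$\imath_j=\log(w\operatorname{Tr}Q_j),\qquad\zeta=N_1e^{-\imath_1}+N_2e^{-\imath_2}.$$
Thus $w\zeta$ is the eigenvalue of $\Gamma$ on $Q_1Q_2$. The next two lemmas are proved in Appendices D and E. The first adapts Li's method [18].

**Lemma 12.** *Let $y>0$.*

*(a) Some test satisfies $\operatorname{Tr}T\Gamma\le y$ and $\operatorname{Tr}T\mathbf W\ge\Pr[\zeta\le y]$.*

*(b) Every test satisfies $\sqrt{\operatorname{Tr}T\mathbf W}\le\sqrt{\Pr[\zeta\le y]}+\kappa\sqrt{\operatorname{Tr}T\Gamma/y}$.*

**Lemma 13.** *If words of lengths $n\to\infty$ have types $P_n\to P$, then $\big((\imath_j-nI_j(P_n))/\sqrt n\big)_{j=1,2}$ converges in distribution to $G^P$.*

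*Proof of Theorem 9.* Write $C=C(r)$ and $\Theta=\Theta(\varepsilon,r)$.

*Achievability.* Let $\theta<\Theta$. Choose $P,t$ admissible in the definition of $\Theta$, and $\delta>0$, such that $z_j=\theta+\delta-t_j$ satisfies $\lambda z_1+(1-\lambda)z_2<0$ for all $\lambda\in\mathcal L^\star$. The convex set
$$\mathcal R=\{x\in\mathbb R^2:\ \text{for some }P',\ x_j\le I_j(P')+r_j-C\text{ for }j=1,2\}$$
contains $0$. By (2), its normal cone there is generated by the vectors $(\lambda,1-\lambda)$ with $\lambda$ in the compact set $\mathcal L^\star$. So $z$ is interior to the tangent cone, and therefore $z\in\mu\mathcal R$ for some $\mu>0$. Let $P'$ witness this. By concavity, the ensemble
$$P_n'=(1-\mu/\sqrt n)P+(\mu/\sqrt n)P'$$
satisfies $I_j(P_n')+r_j\ge C+z_j/\sqrt n$.

We turn $P_n'$ into a type. Partition $\mathcal W$ into at most $n^{1/4}$ cells of diameter $o(1)$. By Carathéodory's theorem, the mass of each cell can be moved to at most $d^2+1$ points of its closure while preserving the means of $W$ and $H(W)$. Round the weights to multiples of $1/n$. The resulting types $P_n$ converge to $P$, and Fannes' inequality gives $|I_j(P_n)-I_j(P_n')|=O(n^{-3/4}\log n)$.

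Let $M=\lceil e^{nC+\sqrt n\theta}\rceil$, and assume $M\ge2$ since $M=1$ is trivial. Use the random code of Section III with a word of type $P_n$. Take $T$ from Lemma 12(a) with $y=1/(\kappa n^2)$, and decode with the square-root measurement of the tests $g_mTg_m^\dagger$.

The Hayashi–Nagaoka inequality [19] says that, for a test $T$, $X\ge0$ and $\nu>0$,
$$1-(T+X)^{-1/2}T(T+X)^{-1/2}\le(1+\nu)(1-T)+(2+\nu+\nu^{-1})X.$$
With $\nu=1/n$ and (8), the expected error is at most
$$(1+\tfrac1n)\operatorname{Tr}\mathbf W(1-T)+4n\kappa\operatorname{Tr}T\Gamma\le\Pr[\zeta>y]+5/n.$$
The event $\zeta\le y$ holds if $\imath_j\ge\log(2N_j/y)$ for both $j$. Moreover,
$$\log(2N_j/y)\le nI_j(P_n)+\sqrt n\,(t_j-\delta+o(1)).$$
By Lemma 13, $\liminf_n\Pr[\zeta\le y]\ge\Pr[G_1^P\ge t_1,G_2^P\ge t_2]>1-\varepsilon$. Hence $M_n^*\ge M$ for large $n$.

*Converse.* Suppose $\log M_n^*\ge nC+\sqrt n\theta$ for infinitely many $n$. Lemma 5 and Lemma 12(b), with $y=\kappa^3n^2$, give words for which
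$$\Pr\big[\imath_j+nr_j\ge nC+\sqrt n\theta-O(\log n),\ j=1,2\big]\ge1-\varepsilon-o(1).$$
Pass to a subsequence on which their types $P_n$ converge to some $P$, and $\sqrt n(I_j(P_n)+r_j-C)\to z_j\in[-\infty,\infty]$. By Lemma 13,
$$\Pr\big[\min_j(G_j^P+z_j)\ge\theta\big]\ge1-\varepsilon. \tag{13}$$
Thus both $z_j>-\infty$, and $P\in\mathcal P^\star$.

By (2), an index with $z_j=\infty$ has weight zero under every $\lambda\in\mathcal L^\star$, so there is at most one such index. Also $\lambda z_1+(1-\lambda)z_2\le0$ on $\mathcal L^\star$, with $0\cdot\infty=0$.

The minimum in (13) is a continuous function of a Gaussian vector, so its support is an interval. Lowering the threshold to $\theta-\delta$ therefore strictly increases the probability, unless it is already $1$. In either case it then exceeds $1-\varepsilon$.

Take $t_j=\theta-\delta-z_j$ for finite $z_j$, and $t_j$ sufficiently negative otherwise. Then $(P,t)$ is admissible, so $\Theta\ge\theta-\delta$ for every $\delta>0$. ∎

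### D. Error exponent

We use a result of Burri [14, Theorems 1 and 2(d)], applied to the state proportional to $Y^{1/\alpha}$.

> **(B)** Let $\frac12\le\alpha<1$ and $Y_{BE}\ge0$. Then $\operatorname{Tr}Y(\sigma_B\otimes\tau_E)^{1-\alpha}$ is jointly concave in $(\sigma,\tau)$, and its maximum over states $\sigma,\tau$ is multiplicative under tensor products of the operators $Y$.

*Proof of Theorem 10(1).* Positivity follows by taking $P\in\mathcal P^\star$ and small $s$ in (9).

By continuity it suffices to achieve $\min_{j\in\mathcal J}\mathsf E_j(R-r_j,P)$ for finitely supported $P$ at which it is positive. Let $s_j\in(0,1]$ be the maximizers and $\alpha_j=1/(1+s_j)$. Use the random code of Section III with words whose types have the same support as $P$ and converge to it. The number $\nu_n$ of distinct eigenvalues of $\mathbf W=\sum_wwJ_w$ is polynomial in $n$. With $j$ ranging over $\mathcal J$, define
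$$A_j=N_j\sum_{Q\in\mathcal Q_j}\frac{\operatorname{Tr}Q\mathbf W^{\alpha_j}}{\operatorname{Tr}Q}\,Q,\qquad O_w=\prod_j\{A_j\le w^{\alpha_j}\},\qquad T_w=O_wJ_wO_w.$$
The $A_j$ commute, so the $O_w$ are projectors, increasing in $w$.

The decoder is sequential, as in [20]. It runs through the eigenvalues $w$ in decreasing order and, for each, through all messages $m$. It applies the test $g_mT_wg_m^\dagger$, implemented projectively with a fresh ancilla, and outputs the first accepted message. By Gao's union bound [21], a prescribed sequence of outcomes of binary projective measurements fails with probability at most four times the sum of the individual failure probabilities in the initial state.

The received state is a mixture of vectors $g_mv$, where $v$ is a unit eigenvector of $\mathbf W$, weighted by its eigenvalue $w$. Decoding succeeds if the first acceptance occurs at $(w,m)$. Write $\langle X\rangle=\langle v|X|v\rangle$ and
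$$\epsilon_v=\sum_j\langle(w^{-\alpha_j}A_j)^{s_j}\rangle,$$
so that $\langle1-O_w\rangle\le\epsilon_v$. The union bound has three kinds of terms.

- The correct test rejects with probability $\langle1-T_w\rangle\le1-\langle O_w\rangle^2\le2\epsilon_v$.
- For $w'>w$, the test of the same message accepts with probability $\|J_{w'}(1-O_{w'})v\|^2\le\epsilon_v$.
- For $w'\ge w$, the competitors contribute at most $\sum_jN_j\langle\mathbb T_j(T_{w'})\rangle$ in expectation.

For the last term, let $Q\in\mathcal Q_j$. Then $\operatorname{Tr}QT_{w'}$ vanishes unless $Q\le\{A_j\le w'^{\alpha_j}\}$, and it is always at most $w'^{-\alpha_j}\operatorname{Tr}Q\mathbf W^{\alpha_j}$. So (8) gives
$$N_j\mathbb T_j(T_{w'})\le\kappa\,w'^{-\alpha_j}A_j\{A_j\le w'^{\alpha_j}\}\le\kappa(w^{-\alpha_j}A_j)^{s_j}.$$
The expected error given $v$ is therefore at most $16\kappa\nu_n\epsilon_v$. Since $1-\alpha_js_j=\alpha_j$, the average of $\epsilon_v$ is
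$$\sum_jN_j^{s_j}\sum_{Q\in\mathcal Q_j}\frac{(\operatorname{Tr}Q\mathbf W^{\alpha_j})^{1+s_j}}{(\operatorname{Tr}Q)^{s_j}}\le\sum_jN_j^{s_j}\big(\operatorname{Tr}\mathbf W^{\alpha_j}\Omega_j^{1-\alpha_j}\big)^{1+s_j}. \tag{14}$$

Fix $j$ and write $\alpha=\alpha_j$. Let $\eta$ attain (4), and put
$$\gamma_W=\operatorname{Tr}W^\alpha\eta^{1-\alpha}>0,\qquad Y=\sum_WP(W)W^\alpha/\gamma_W .$$
Move from $\eta$ toward any $\eta'\in\mathcal F_j$, factor by factor if $j=2$. Concavity and first-order optimality give $\operatorname{Tr}Y\eta'^{1-\alpha}\le1$. Hence $\operatorname{Tr}Y^{\otimes n}\Omega_j^{1-\alpha}\le\kappa$, by Schatten duality for $j=1$ and by (B) for $j=2$.

In the expansion of $Y^{\otimes n}$, keep only the rearrangements of $\mathbf W$. Their total $P^{\otimes n}$-probability is $e^{-o(n)}$, and $\Omega_j$ is $\mathcal G_1$-invariant. Therefore
$$\operatorname{Tr}\mathbf W^\alpha\Omega_j^{1-\alpha}\le e^{o(n)}\prod_i\gamma_{W_i}=e^{-n(1-\alpha)I_{j,\alpha}(P)+o(n)}.$$
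Substituting in (14) proves the claim. ∎

*Proof of Theorem 10(2).* Let $\varepsilon_n=1-\mathrm{Suc}_n(R,r)$, and pass to a subsequence realizing $\limsup-\frac1n\log\varepsilon_n$. Lemma 5 gives words $\mathbf W$ and tests $T$, and we may assume that the types converge to some $P$. Choose $j$ as in the definition of a supercritical rate, and put $u=R-r_j$. By (8), for every $\eta\in\mathcal F_j$,
$$\operatorname{Tr}\mathbf W(1-T)\le2\varepsilon_n,\qquad\operatorname{Tr}T\eta^{\otimes n}\le e^{-nu+o(n)}. \tag{15}$$

For $\eta>0$ define
$$\phi(\alpha)=\int\log\operatorname{Tr}W^\alpha\eta^{1-\alpha}\,dP,\qquad g(s)=-(1+s)\,\phi\big(\tfrac1{1+s}\big).$$
Since $\phi$ is convex, $g$ is concave on $s\ge0$. It is continuously differentiable. For $s\le1$ it is convex in $\eta$ when $j=1$, and in $(\sigma,\tau)$ when $j=2$, by (B).

Take $u'<u$ so close to $u$ that $\mathsf E_j(u',P)$ has a maximizer $s'<1$. Given $\delta>0$, Sion's theorem provides a positive definite $\eta\in\mathcal F_j$ with
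$$\max_{0\le s\le1}\{g(s)-su'\}\le\mathsf E_j(u',P)+\delta.$$
As $g(s')-s'u'\ge\mathsf E_j(u',P)$, concavity gives $g'(1)\le u'+\delta/(1-s')$, which is less than $u$ for small $\delta$. So $s_0=\inf\{s>0:g'(s)<u\}\le1$.

We now follow Nagaoka's Hoeffding-type converse [22]. The Nussbaum–Szkoła inequality [23] states that, for every $\gamma>0$,
$$\operatorname{Tr}\mathbf W(1-T)+\gamma\operatorname{Tr}T\eta^{\otimes n}\ge\tfrac12\sum_{k,l}\min\{\mathsf p_{kl},\gamma\mathsf q_{kl}\}.$$
Here $\mathsf p_{kl}=w_k|\langle v_k|v_l'\rangle|^2$ and $\mathsf q_{kl}=w_l'|\langle v_k|v_l'\rangle|^2$, where $(w_k,v_k)$ and $(w_l',v_l')$ are product eigendecompositions of $\mathbf W$ and $\eta^{\otimes n}$.

Let $s>s_0$, $\alpha=1/(1+s)$ and $\gamma=e^{n\phi'(\alpha)}$. Under the product distribution proportional to $\mathsf p^\alpha\mathsf q^{1-\alpha}$, the variable $\frac1n\log(\mathsf p/\mathsf q)$ has mean tending to $\phi'(\alpha)$. Its variance is $O(1/n)$, because $\eta>0$ and $x^\alpha\log^2x$ is bounded on $[0,1]$. The right side is therefore at least $e^{n(\phi+(1-\alpha)\phi')-o(n)}$.

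By (15), the second term on the left is exponentially smaller, since $\alpha\phi'-\phi=g'(s)<u$. Hence
$$\limsup-\tfrac1n\log\varepsilon_n\le-\phi(\alpha)-(1-\alpha)\phi'(\alpha)=g(s)-sg'(s).$$
Either $s_0=0$ or $g'(s_0)=u$. So as $s\downarrow s_0$ the bound tends to $g(s_0)-s_0u\le\mathsf E_j(u',P)+\delta$. Letting $\delta\to0$ and $u'\to u$ gives the bound $\mathsf E_j(u,P)\le\mathsf E_{\rm rc}(R,r)$. ∎

*Proof of Theorem 10(3).* Write $C=C(r)$. If $r\ge C$, then $C=\max_PI_2(P)$. Otherwise a small perturbation of a maximizer of $I_2$ would have $I_1>0$ and $I_2>C$, contradicting (2). Consequently, for $R$ just below $C$, the set $\mathcal J$ is constant, and restricting $j$ to $\mathcal J$ in (2) changes neither $C$ nor $\mathcal P^\star$.

Suppose the condition fails at rates $R_k\uparrow C$ for ensembles $P_k\to P$, with a fixed minimizing index $j$. Then $I_{j'}(P_k)+r_{j'}\ge R_k$ for all $j'\in\mathcal J$. Indeed, an index violating this has $\mathsf E_{j'}=0$ and a negative value at $s=1$, so the condition would hold. Thus $P\in\mathcal P^\star$, and
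$$0\le I_{j,1/2}(P_k)+r_j-R_k=\mathsf E_j(R_k-r_j,P_k)\le C-R_k\to0.$$
In the limit $\mathsf E_j(C-r_j,P)=0$, which forces $I_j(P)\le C-r_j=I_{j,1/2}(P)$.

So $I_j(P)+r_j=C$, and $\alpha\mapsto D_\alpha(W\|\eta_j)$ is constant on $[\frac12,1]$ for $P$-almost every $W$. Its derivative at $1$ is half the integrand of $V_{jj}(P)$. Hence $V_{jj}(P)=0$, a contradiction. ∎

### E. Comparison with previous results

The leading term of Theorem 9 is the capacity theorem of [10] for pure states, and its extension in [11] to mixed states and budgets. Lemma 6 and Proposition 4 recover the exponential strong converse, and Theorem 8 identifies its best exponent. The converse in [10] compares codewords with a product state whose $E$-factor is fixed at $\rho_E$. The exact exponent in Corollary 11 optimizes over both factors.

At $r=0$ the model is a memoryless classical-quantum channel, the setting of [1]–[5], and we claim no novelty there. For $r>0$ the permutation couples all channel uses, so those theorems do not give single-letter formulas. Nor do [7]–[9] apply, since they allow arbitrary shared states and encoders.

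## V. Example: erasure channels

Let $\mathcal N(\omega)=(1-p)\omega+p|e\rangle\langle e|$ on $\mathbb C^k$, with $0<p<1$. Let $\rho$ be a pure state on $\mathbb C^k\otimes\mathbb C^k$ that has full Schmidt rank and is not maximally entangled. Wang and Hayashi [10] showed that product and semi-global codes have the same capacity $C=(1-p)(\log k+H(\rho_E))$. Permutations nevertheless help.

**Proposition 14.** *Let $R_0=-\log\big(p+(1-p)\operatorname{Tr}\rho_E^2/k\big)$. Then $R_0<C$. For $R_0<R<C$, unrestricted semi-global codes achieve a strictly larger error exponent than any product codes.*

*Proof.* Fix $\alpha\in[\frac12,1)$ and put
$$x(\tau)=(1-p)k^{1-1/\alpha}(\operatorname{Tr}\rho_E\tau^{1-\alpha})^{1/\alpha},\qquad y(\tau)=p(\operatorname{Tr}\rho_E^\alpha\tau^{1-\alpha})^{1/\alpha}.$$
Every letter has the form $(1-p)\omega\oplus p|e\rangle\langle e|\otimes\rho_E$, where $\omega$ is a state with marginal $\rho_E$. In (4) take $\eta=(1-q)\frac1k\otimes\tau\oplus q|e\rangle\langle e|\otimes\tau'$. Use $\omega^\alpha\ge\omega$ and optimize $q,\tau,\tau'$. For all $P$ this gives
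$$I_{1,\alpha}(P)\le\tfrac\alpha{\alpha-1}\log(\max x+\max y).$$

For the uniform ensemble $P_0$ of Weyl encoders,
$$\int W^\alpha dP_0=(1-p)^\alpha\tfrac1k\otimes\rho_E\ \oplus\ p^\alpha|e\rangle\langle e|\otimes\rho_E^\alpha.$$
Jensen's inequality, followed by Hölder's inequality on $B$, gives
$$I_{2,\alpha}(P_0)\ge\tfrac\alpha{\alpha-1}\log\max(x+y).$$

Now $x$ is maximal only at $\tau\propto\rho_E^{1/\alpha}$, and $y$ only at $\tau=\rho_E$. These states differ, so $\max_PI_{1,\alpha}(P)<I_{2,\alpha}(P_0)$. At $\alpha=\frac12$ the two bounds give $\max_PI_{1,1/2}(P)\le R_0<I_{2,1/2}(P_0)\le C$.

At $r=0$ the index $j=1$ always attains the minimum in (9), so every $R\in(R_0,C)$ is supercritical. By Theorem 10 the product exponent is $\mathsf E_{\rm rc}(R,0)>0$, attained at some $s>0$. The strict inequality above gives $\mathsf E_{\rm rc}(R,0)<\mathsf E_2(R,P_0)$, and unrestricted codes achieve the latter. ∎

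## VI. Conclusion

We determined the strong converse exponent and the second-order rate of semi-global coding for all finite-dimensional states and channels and all permutation budgets. The error exponent is determined only at supercritical rates. Finding it at all rates would include the open problem of the low-rate reliability function of classical channels. The size of the remainder in Theorem 9, and the corresponding questions for fully collective encoders, are also left open.

## Appendix A: Proof of Proposition 1

The matrix $V(P)$ is an average of Gram matrices, hence positive semidefinite. Its only possibly non-real term is
$$\int\operatorname{Tr}[W\log\eta_1\log\eta_2]\,dP=\operatorname{Tr}[(\eta_1\log\eta_1)\log\eta_2],$$
which is real.

Replacing $\log\eta_j$ by $\log(\eta_j+\delta)$ throughout (3) gives a continuous function of $P$. Since $\log^2(1+x)\le x$,
$$\operatorname{Tr}\eta_1\big(\log(\eta_j+\delta)-\log\eta_j\big)^2\le\delta\operatorname{Tr}\eta_1\eta_j^{-1}\le\delta\,d\,\|\rho_E^{-1}\|_\infty .$$
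The second moments in (3) are uniformly bounded, because $x\log^2x$ is bounded on $[0,1]$. By Cauchy–Schwarz the approximation is uniform in $P$, so $V$ is continuous.

In (4), mix $\eta$, or each of its two factors, with weight $\delta$ of the maximally mixed state. The result dominates $(1-\delta)^2\eta$. By operator monotonicity, $D_\alpha(W\|\cdot)$ increases by at most $-2\log(1-\delta)$. So $I_{j,\alpha}(P)$ is a uniform limit of minima over compact sets of positive definite states. On these sets $D_\alpha(W\|\eta)$ is jointly continuous, by Dini's theorem at $\alpha=1$. ∎

## Appendix B: Proof of Proposition 3

*Geodesic convexity.* For $X_0,X_1>0$ let $X_\theta=X_0^{1/2}(X_0^{-1/2}X_1X_0^{-1/2})^\theta X_0^{1/2}$, and define $Y_\theta$ likewise. We claim that
$$\ell_t(X_\theta,Y_\theta)\le(1-\theta)\ell_t(X_0,Y_0)+\theta\,\ell_t(X_1,Y_1),\qquad0\le\theta\le1. \tag{16}$$
The geometric mean is monotone and homogeneous. So $X_i\le\gamma_iY_i$ for $i=0,1$ implies $X_\theta\le\gamma_0^{1-\theta}\gamma_1^\theta Y_\theta$. This proves the claim for the largest eigenvalue.

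Apply the same argument to all antisymmetric powers, as in Ando and Hiai [24]. It shows that the eigenvalues of $Y_\theta^{-1}X_\theta$ are weakly log-majorized by the weighted geometric means of the ordered eigenvalues at the endpoints. Hölder's inequality then gives (16). By continuity, (16) also holds when the first argument is a fixed nonzero $X\ge0$.

Geometric means respect tensor products. Hence each $f_{\mathbf W}$ is convex along these curves in $(Z,S_{B^n},S_{E^n})$. Every critical point of an average of such functions is therefore a global minimum.

*A single-letter minimizer exists.* The functions $f_W$ are unchanged by rescaling $Z$, $S_B$ or $S_E$. Normalize so that $\|S_B\|_{1/b}=\|S_E\|_{1/b}=1$ and $\ell_a(Z,S)=0$. Then $S_B,S_E\le1$ and $Z\le S$. If $\max_Wf_W\le\gamma$, then also $Z\ge e^{-\gamma}W_0>0$. So the normalized sublevel sets are compact sets of positive definite triples, and (5) has a minimizer $(Z,S)$.

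*Stationarity.* Define
$$\Upsilon_t(X,Y)=\frac{Y^{1/2}(Y^{-1/2}XY^{-1/2})^{1/t}\,Y^{-1/2}}{\operatorname{Tr}(Y^{-1/2}XY^{-1/2})^{1/t}}.$$
Differentiating $t\log\operatorname{Tr}(XY^{-1})^{1/t}$ gives
$$d\ell_t(X,Y)=\operatorname{Tr}\big[\Upsilon_t(X,Y)\,(dX\,X^{-1}-dY\,Y^{-1})\big].$$
For fixed $X$ the first term is absent, and the formula extends to singular $X$ by continuity. In particular, the gradient of $f_W$ is jointly continuous in $(W,Z,S)$.

At the minimizer, zero lies in the convex hull of the gradients of those $f_W$ that attain the maximum. Otherwise a separating direction would decrease the maximum. So there is a finitely supported $P$, carried by letters with $f_W(Z,S)=F(a,b)$, such that
$$\sum_WP(W)\Upsilon_c(W,Z)=\Upsilon_a(Z,S),$$
$$\operatorname{Tr}_E\Upsilon_a(Z,S)=\Upsilon_b(S_B,1),\qquad\operatorname{Tr}_B\Upsilon_a(Z,S)=\Upsilon_b(S_E,1).$$

Each $\Upsilon_t$ is multiplicative under tensor products. The three equations therefore hold for $P^{\otimes n},Z^{\otimes n},S^{\otimes n}$. Thus $(Z^{\otimes n},S^{\otimes n})$ is a critical point, and hence a global minimum, of $\sum_{\mathbf W}P^{\otimes n}(\mathbf W)f_{\mathbf W}$. Its value is $nF(a,b)$. At any other point, some word attains at least the average. ∎

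## Appendix C: Proof of Proposition 4

Take $\lambda\in\mathcal L^\star$. By (1), (2) and Sion's theorem, there are positive definite states $\xi$ and $\eta=\sigma\otimes\rho_E$ with
$$\max_W\{\lambda D(W\|\xi)+(1-\lambda)D(W\|\eta)\}<R-\lambda r.$$
Put $(a,b)=s(\lambda,1-\lambda)$, $S=\eta^b$ and $Z=\eta^{b/2}\xi^a\eta^{b/2}$. The last two terms of $f_W$ vanish, and
$$f_W=\log\operatorname{Tr}WZ^{-1}-sH_{1/(1-s)}(W').$$
Here $W'$ is the normalization of $Z^{-1/2}WZ^{-1/2}$, and $H_\alpha$ is the Rényi entropy.

As $s\downarrow0$, we have $W'\to W$ uniformly, and $H_{1/(1-s)}\to H$ uniformly by Dini's theorem. Also $Z^{-1}=1-a\log\xi-b\log\eta+O(s^2)$. Hence $f_W/s\to\lambda D(W\|\xi)+(1-\lambda)D(W\|\eta)$ uniformly in $W$. So $F(a,b)<a(R-r)+bR$ for small $s$. ∎

## Appendix D: Proof of Lemma 12

(a) List orthonormal eigenvectors $v_i$ of $\mathbf W$ by increasing positive eigenvalue $w_i$. Let $T$ project onto the span of the vectors $v_i'=\{\Gamma\le yw_i\}v_i$. Apply Gram–Schmidt in this order. The $i$-th resulting vector, if nonzero, lies in the range of $\{\Gamma\le yw_i\}$. So $\operatorname{Tr}T\Gamma\le y\sum_iw_i=y$. Moreover, $\langle v_i|T|v_i\rangle\ge\|v_i'\|^2$, and $\sum_iw_i\|v_i'\|^2=\Pr[\zeta\le y]$.

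(b) Write $\Gamma=\sum_\Pi\gamma_\Pi\Pi$ over the projectors $\Pi=Q_1Q_2$, and $\mathbf W^{1/2}=\sum_{\Pi,w}\sqrt w\,\Pi J_w$. The terms with $\gamma_\Pi\le yw$ sum to an operator of squared Hilbert–Schmidt norm $\Pr[\zeta\le y]$. For each $\Pi$, the remaining terms sum to $\Pi X_\Pi$ with $\|X_\Pi\|_\infty^2\le\gamma_\Pi/y$. Hence $\|T^{1/2}\Pi X_\Pi\|_2^2\le\operatorname{Tr}T\Gamma/y$. Apply the triangle inequality to $\|T^{1/2}\mathbf W^{1/2}\|_2$. ∎

## Appendix E: Proof of Lemma 13

Let $\eta_1,\eta_2$ be the states associated with $P_n$. Fix $\theta\in\mathbb R^2$ and put $t_j=\theta_j/\sqrt n$. In terms of the Hilbert–Schmidt inner product,
$$\mathbb E\,e^{\mathrm i(t_1\imath_1+t_2\imath_2)}=\big\langle\Omega_1^{\mathrm it_1}\mathbf W^{\frac12-\mathrm it_1},\ \Omega_2^{-\mathrm it_2}\mathbf W^{\frac12+\mathrm it_2}\big\rangle. \tag{17}$$

*Replacing $\Omega_j$ by $\eta_j^{\otimes n}$.* These two operators commute. On the support of $\eta_j^{\otimes n}$, which contains that of $\mathbf W$, put $X_j=\log\Omega_j-\log\eta_j^{\otimes n}$. By (8), $X_j\ge-\log\kappa$.

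By [25], there is a probability measure $\mu$ on states such that every permutation-invariant state on $(\mathbb C^d)^{\otimes n}$ is at most $(n+1)^{d^2-1}\int\xi^{\otimes n}d\mu(\xi)$. Therefore
$$\operatorname{Tr}\mathbf We^{X_1}=\operatorname{Tr}\Big[\Omega_1\bigotimes_i\eta_1^{-1/2}W_i\eta_1^{-1/2}\Big]\le\kappa^2\max_\xi\prod_i\operatorname{Tr}\big[\xi\,\eta_1^{-1/2}W_i\eta_1^{-1/2}\big]\le\kappa^2.$$
The last step is the arithmetic–geometric mean inequality, using $\frac1n\sum_iW_i=\eta_1$.

Jensen's inequality gives $\operatorname{Tr}\mathbf WX_1\le2\log\kappa$. The same argument on $B^n$ and $E^n$ separately gives $\operatorname{Tr}\mathbf WX_2\le4\log\kappa$. So $\operatorname{Tr}\mathbf W|X_j|\le6\log\kappa$, and
$$\big\|\big(\Omega_j^{\pm\mathrm it_j}-(\eta_j^{\otimes n})^{\pm\mathrm it_j}\big)\mathbf W^{1/2}\big\|_2^2\le2|t_j|\operatorname{Tr}\mathbf W|X_j|\to0.$$
The replacement thus changes (17) by $o(1)$.

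*The product of single-letter factors.* Define the self-adjoint maps
$$\mathcal K_{j,i}(Y)=Y\log W_i-(\log\eta_j)Y-D(W_i\|\eta_j)Y .$$
After the replacement and centering, (17) becomes
$$\prod_i\big\langle e^{-\mathrm it_1\mathcal K_{1,i}}W_i^{1/2},\ e^{\mathrm it_2\mathcal K_{2,i}}W_i^{1/2}\big\rangle .$$

For $k\le3$, the averages $\frac1n\sum_i\|\mathcal K_{j,i}^kW_i^{1/2}\|_2^2$ are bounded in terms of $d$ alone. Indeed, they are controlled by traces $\operatorname{Tr}\xi|\log\xi|^{2k}$, where $\xi$ is a letter, $\eta_1$, or a marginal of $\eta_1$.

The first-order terms vanish by centering. So by Taylor's theorem and Cauchy–Schwarz, the $i$-th factor is $1-q_i/(2n)+O(m_in^{-3/2})$, where the averages of $|q_i|^2$ and of $m_i\ge0$ are bounded. Since $V_{12}(P_n)$ is real,
$$\frac1n\sum_iq_i=\theta_1^2V_{11}(P_n)+2\theta_1\theta_2V_{12}(P_n)+\theta_2^2V_{22}(P_n)=\theta^{\mathsf T}V(P_n)\theta.$$
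By Proposition 1 the product converges to $e^{-\theta^{\mathsf T}V(P)\theta/2}$. Lévy's continuity theorem completes the proof. ∎
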